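\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\B}{\mathbb B}
\newcommand{\bg}{\bar\gamma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\clip}{clip}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}

\title{Private Linear Regression at Every Noise Level\\ and up to the Interpolation Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bombari, Luo, Seroussi and Mondelli showed that well-conditioned Gaussian linear regression under $\rho^2/2$ zero concentrated differential privacy has minimax risk of order $\gamma+\gamma^2/\rho^2$, where $\gamma=d/n$. Their theorem sends $n,d\to\infty$ and then $\gamma\to0$, and it needs $\gamma\ll\rho$ and label noise $\zeta$ of constant order. We remove these restrictions. For all $n\ge2d$, $\rho\le1$ and $\zeta\ge0$, the minimax risk over the unit ball is, up to constant factors,
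\[
\min\Big\{1,\ \zeta^2\big(\gamma+\gamma^2/\rho^2\big)+e^{-\Theta(n^2\rho^2/d)}\Big\}.
\]
This confirms their conjecture on the role of the noise. It also shows that low-noise regression needs only $d+\sqrt d/\rho$ samples, rather than $d/\rho$. We then show that the formula fails as $\gamma\to1$: the risk becomes $\min\{1,\zeta^2\rho^{-2}(1-\gamma)^{-2}\}$, up to a factor $(1-\gamma)^{o(1)}$. Hence, privacy raises the exponent of the peak at the interpolation threshold from $1$ to $2$. The upper bounds are information-theoretic, and we do not know how to attain them in polynomial time.
\end{abstract}

\section{Introduction}

Differential privacy (DP) \cite{DMNS} limits the effect of any one sample on the output of an algorithm, and linear regression is a basic test case for what this limit costs. One observes $n$ pairs $(x_i,y_i)$ with $y_i=x_i^\top\theta^*+z_i$, where $x_i\in\R^d$ has covariance $\Sigma$ and $z_i$ has variance $\zeta^2$. The task is to release, under $\rho^2/2$ zero concentrated DP (zCDP), a vector $\theta^p$ with small excess risk
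\[
\cR(\theta^p)=\tfrac12\|\Sigma^{1/2}(\theta^p-\theta^*)\|^2 .
\]

Upper bounds \cite{VTJ,LJKOS,BDE} and lower bounds \cite{CWZ} for this problem were first known up to logarithmic factors. Bombari, Luo, Seroussi and Mondelli \cite[Theorems 2 and 3]{BLSM} eliminated these factors. For well-conditioned Gaussian data, they proved that the minimax risk is of order
\begin{equation}\label{eq:old}
\gamma+\gamma^2/\rho^2,\qquad \gamma=d/n,
\end{equation}
and that one pass of private gradient descent attains it. The result holds when \emph{(i)} $n,d\to\infty$ before $\gamma\to0$, \emph{(ii)} $\zeta=\Theta(1)$, and \emph{(iii)} $\gamma/\rho\to0$. They ask for the rate outside the proportional regime, for a better understanding of values of $\gamma$ that are not small, and whether the rate for small noise is $\zeta^2(\gamma+\gamma^2/\rho^2)$.

Condition \emph{(iii)} reflects a real obstacle for gradient methods. At distance $r$ from $\theta^*$, a per-sample gradient has norm of order at least $r\sqrt d$. A private average of such gradients therefore carries noise of norm $r\gamma/\rho$, against a signal of norm $r$. When $\gamma\gg\rho$ the noise wins at every scale, even if $\zeta=0$. To our knowledge, every zCDP guarantee in the literature for this model needs $n$ to be at least of order $d/\rho$. We show that this is not a statistical limit, and we find what replaces \eqref{eq:old}.

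\subsection{Main results and contributions}

Let $\cR^*$ be the minimax risk over $\|\theta^*\|\le1$, for covariances with bounded condition number and $\rho\le1$. All our bounds hold at finite $n$ and $d$.
\begin{enumerate}
\item For every $n\ge2d$ and $\zeta\ge0$, Theorems \ref{thm:upper} and \ref{thm:lower} give
\begin{equation}\label{eq:new}
\cR^*\asymp\min\Big\{1,\ \zeta^2\Big(\frac dn+\frac{d^2}{n^2\rho^2}\Big)+e^{-\Theta(n^2\rho^2/d)}\Big\}.
\end{equation}
This contains the rate \eqref{eq:old} and drops conditions \emph{(i)}--\emph{(iii)}. It determines the sample complexity up to a constant factor (Corollary \ref{cor:sc}). For example, without label noise, $2d$ samples suffice at privacy level $\rho=C/\sqrt d$.

\item Near the interpolation threshold $n=d$, the rate is different. If $d/n\to\gamma\in[1/2,1)$, Theorems \ref{thm:upper} and \ref{thm:threshold} give
\begin{equation}\label{eq:peak}
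\cR^*=\min\Big\{1,\frac{\zeta^2}{\rho^2(1-\gamma)^2}\Big\}\,(1-\gamma)^{o(1)},
\end{equation}
where $o(1)$ refers to $\gamma\to1$ and is uniform in $\rho$ and $\zeta$. Without privacy, least squares has risk of order $\zeta^2/(1-\gamma)$. We also give a lower bound for $\gamma>1$.

\item Two tools drive the proofs. Lemma \ref{lem:center} turns a loss that locates the parameter within distance $r$, robustly to $K$ samples, into an estimator with sensitivity $r/\sqrt K$. Proposition \ref{prop:deloc} shows that the output of a private algorithm cannot align with the bottom eigenvectors of the sample covariance.
\end{enumerate}
Our improvement concerns the minimax risk. The algorithm of \cite{BLSM} is efficient, whereas ours uses exhaustive search.

\section{Related work}

\paragraph{DP linear regression.}
The closest work is \cite{BLSM}. The gradient methods of \cite{VTJ,LJKOS,BDE} are nearly optimal once $n$ exceeds $d/\rho$, or its $(\varepsilon,\delta)$ analogue, by logarithmic factors. The estimators of \cite{LKO,AUZ,ABMT} rely on robust statistics, and that of \cite{ISSP} stabilizes least squares by filtering. They handle ill-conditioned data, but their stated sample sizes are all at least of order $d/\varepsilon$. Recent work studies sketching \cite{Lev} and heavy-tailed noise \cite{Chang}.

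\paragraph{Minimax lower bounds.}
The term $\zeta^2\gamma^2/\rho^2$ comes from tracing and score attacks \cite{CWZ,CWZ2}, adapted to zCDP in \cite{BLSM}. The exponential term comes from the mutual information bound of \cite{BS}, and it has a counterpart in mean estimation \cite{KLSU}. Theorem \ref{thm:lower} only combines these known arguments. The new part of \eqref{eq:new} is the upper bound.

\paragraph{Learning in high dimensions.}
The peak of the non-private risk at $\gamma=1$ is analyzed in \cite{HMRT}. Dwork, Tankala and Zhang \cite{DTZ} compute the risk of specific private algorithms at fixed $\gamma$. We know of no earlier lower bound, valid for all private algorithms, that captures a growing cost of privacy as $\gamma\to1$. Ours uses standard leave-one-out resolvent identities \cite{BaiS}.

\paragraph{Stability and privacy.}
Our estimator borrows several devices: splitting the data into blocks \cite{NRS}, measuring the distance to instability \cite{DL}, starting from a robust score \cite{HKMN,AUZ}, and iterating clipped means \cite{BDKU}. Adding a Gaussian process to a kernel density estimate is due to \cite{HRW}; see also \cite{BA} on private modes. Lemma \ref{lem:center} modifies the classical Chebyshev center, and its last step is the usual stability argument for strongly convex objectives \cite{BE}.

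\section{Preliminaries}

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm, $\B(a,R)$ for a closed ball, and $\clip_R$ for the projection onto $\B(0,R)$. The letters $c,C$ denote positive numerical constants that may change between occurrences. For $n\ne d$, set
\[
\gamma=\frac dn,\qquad \bg=\frac d{|n-d|},\qquad \ell=1+\ln(1+\bg).
\]
If $n\ge2d$, then $\gamma\le\bg\le2\gamma$ and $\ell\le2$.

\paragraph{Linear regression.}
The rows of $X\in\R^{n\times d}$ are the inputs, $Y=X\theta^*+z$ holds the labels, and $H=X^\top X$.

\begin{assumption}[Data distribution]\label{ass}
The $x_i\sim\cN(0,\Sigma)$ and $z_i\sim\cN(0,\zeta^2)$ are all independent, with $\zeta\ge0$, $I\preceq\Sigma\preceq\kappa I$ and $\|\theta^*\|\le1$.
\end{assumption}
Other bounds on $\|\theta^*\|$ and on the smallest eigenvalue of $\Sigma$ reduce to these by rescaling.

\paragraph{Differential privacy.}
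An algorithm $\cM$ is $\rho^2/2$-zCDP if $D_\alpha(\cM(D)\,\|\,\cM(D'))\le\alpha\rho^2/2$ for every $\alpha>1$ and all datasets $D,D'$ that differ in one sample. Here $D_\alpha$ is the R\'enyi divergence. Throughout, $\rho\in(0,1]$. We use the following facts from \cite{BS}.
\begin{itemize}
\item Adding $\cN(0,\sigma^2I)$ to a statistic of Euclidean sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP.
\item The zCDP parameters add up under adaptive composition. They do not increase under post-processing, or under mixing over an independent random seed.
\item If $D,D'$ differ in $j$ samples, the KL divergence between the outputs is at most $j^2\rho^2/2$.
\end{itemize}
The case $\alpha=2$ of the definition bounds the $\chi^2$ divergence on adjacent datasets by $e^{\rho^2}-1\le2\rho^2$.

The minimax risk is $\cR^*=\inf_{\cM}\sup_{\theta^*,\Sigma}\E[\cR(\cM(X,Y))]$. The infimum runs over $\rho^2/2$-zCDP algorithms, which may depend on $\zeta$, and the supremum is as in Assumption \ref{ass}.

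\section{Stable centers and the private estimator}\label{sec:alg}

We first extract a stable point from a loss that changes by at most $1$ when a sample is replaced. The loss need not be convex.

\begin{definition}[Stable center]\label{def:center}
Fix $r>0$ and $K\ge4$. Given $F:\R^d\to[0,\infty)$, let $\bar F=F-\inf F$, $S=\{\bar F\le K\}$, and
\[
\Delta(F)=\inf_{\|\theta-\theta'\|>r}\max\{\bar F(\theta),\bar F(\theta')\},\qquad
w=\min\big\{1,(\Delta(F)/K-1)_+\big\}.
\]
We call $w$ the \emph{weight} of $F$. If $w>0$, then $S$ has diameter at most $r$, and the \emph{center} $f$ is the unique minimizer of
\[
\Phi(a)=\sup_{\theta\in S}\Big\{\|a-\theta\|^2-\frac{4r^2}K\bar F(\theta)\Big\}.
\]
If $w=0$, we set $f=0$.
\end{definition}

\begin{lemma}\label{lem:center}
If $w>0$, then $f$ is within distance $r$ of every point of $S$. Moreover, let $(w,f)$ and $(w',f')$ come from $F$ and $F'$ with $\sup|F-F'|\le1$, and set $R=r\sqrt K$. For every $L$-Lipschitz map $\Psi$ from $\R^d$ to a Hilbert space with $\|\Psi\|\le M$,
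\begin{equation}\label{eq:sens}
\|w\Psi(f)-w'\Psi(f')\|\le\frac{2M+3LR}K .
\end{equation}
\end{lemma}

Thus the center can be clipped at radius $R$ with sensitivity of order $R/K$. For a block of $\Theta(d)$ samples we can take $K=\Theta(d)$. A gradient step of length $R$ on the same block would have sensitivity $R/\sqrt d$, so we gain a factor $\sqrt d$.

Let $n>d$, and set
\begin{equation}\label{eq:par}
k=\min\{n-d,100d\},\quad m=d+k,\quad N=\Big\lfloor\frac nm\Big\rfloor,\quad
K=\Big\lfloor\frac k{6\ln(em/k)}\Big\rfloor,\quad A=\frac{(\rho NK)^2}{10^5d}.
\end{equation}
If $A\ge1$, then $K\ge4$, since either $k=100d$ or $N=1$. For a block $D$ of $m$ samples and a \emph{level} $(t,r)$, we use the truncated loss
\begin{equation}\label{eq:F}
F(\theta)=\sum_{(x,y)\in D}\min\Big\{1,\frac{(y-x^\top\theta)^2}{\tau^2}\Big\},\qquad \tau=\frac{kr}{6\sqrt{tmK}} .
\end{equation}
Its weight and center are semialgebraic, hence measurable, functions of the data. We use two levels. With $t_0$ a numerical constant fixed in Appendix \ref{app:upper}, let
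\[
r_0=\max\Big\{6t_0\zeta\sqrt{m/k},\ \frac{e^{-A}}{\sqrt K}\Big\},\qquad
(t_1,r_1)=e^{Nk/4}(t_0,r_0),\qquad R_i=r_i\sqrt K .
\]

\paragraph{Algorithm 1.}
If $A<1$, output $\theta^p=0$. Otherwise, proceed as follows.
\begin{enumerate}
\item \emph{Stabilize.} Form $N$ disjoint blocks of $m$ samples. For $i\in\{0,1\}$, let $(w_{ij},f_{ij})$ be the weight and center of block $j$ at level $(t_i,r_i)$.
\item \emph{Localize.} For $i\in\{0,1\}$, fix an $R_i$-net of $\B(0,1)$, contained in that ball, with at most $(1+2/R_i)^d$ points. Let $\mathsf k_i(a,a')=\exp(-\|a-a'\|^2/(32R_i^2))$, and draw a centered Gaussian process $W_i$ on the net with covariance $\mathsf k_i$. Let $a_i$ be a net point that maximizes
\begin{equation}\label{eq:kde}
\frac1N\sum_{j=1}^Nw_{ij}\,\mathsf k_i(a,f_{ij})+\frac6{\rho NK}W_i(a).
\end{equation}
\item \emph{Descend.} Set $\theta_0=a_0$ and $T=\lceil\log_2n\rceil$. For $s=1,\dots,T$, draw $b_s\sim\cN(0,I)$, and let $\theta_s$ be the projection onto $\B(a_0,9R_0)$ of
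\[
\theta_{s-1}+\frac1N\sum_{j=1}^Nw_{0j}\clip_{19R_0}(f_{0j}-\theta_{s-1})+\sigma_sb_s,\qquad
\sigma_s=\frac{82R_0\,2^{(T-s)/2}}{\rho NK}.
\]
\item Output the projection $\theta^p$ of $\theta_T$ onto $\B(a_1,9R_1)\cap\B(0,1)$.
\end{enumerate}

\begin{proposition}\label{prop:priv}
Algorithm 1 is $\rho^2/2$-zCDP.
\end{proposition}

Lemma \ref{lem:center} and Proposition \ref{prop:priv} are proved in Appendix \ref{app:alg}. Neither makes any assumption on the data.

\section{Optimal rates}\label{sec:rates}

\begin{theorem}\label{thm:upper}
Let Assumption \ref{ass} hold, with $n>d$ and $\rho\in(0,1]$. The output of Algorithm 1 satisfies
\[
\E[\cR(\theta^p)]\le C\kappa\min\Big\{1,\ \zeta^2\Big(\bg+\frac{\ell\,\bg^2}{\rho^2}\Big)+\exp\Big(-\frac{c\rho^2(n-d)^2}{d\,\ell^2}\Big)\Big\}.
\]
\end{theorem}

The algorithm uses neither $\Sigma$ nor $\kappa$.

\paragraph{Proof ideas for Theorem \ref{thm:upper}.}
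A Gaussian block keeps a smallest singular value of order $k/\sqrt m$ after any $3K$ rows are deleted. Hence most blocks have weight $1$ and a center within $2r_0$ of $\theta^*$. The kernel score has sensitivity $O(1/(NK))$, so its noisy maximum over $e^{O(dA)}$ candidates is reliable. On the ball selected in this way, the descent map is a contraction, and it has no bias at $\theta^*$ because the label noise is symmetric. The coarse level $i=1$ only limits the error on the rare event that many blocks fail at the fine level. See Appendix \ref{app:upper}.

\paragraph{Minimax rates.}
For $n\ge2d$, each term in Theorem \ref{thm:upper} is necessary.

\begin{theorem}\label{thm:lower}
Let $n\ge2d$, $\rho\in(0,1]$ and $\zeta\ge0$. Even if $\Sigma\succeq I$ is fixed and known,
\[
\cR^*\ge c\min\Big\{1,\ \zeta^2\Big(\gamma+\frac{\gamma^2}{\rho^2}\Big)+\exp\Big(-\frac{2n^2\rho^2}d\Big)\Big\}.
\]
\end{theorem}

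The proof is in Appendix \ref{app:lower}. Together, the two theorems give \eqref{eq:new}. Since $e^{-cn^2\rho^2/d}\le Cd/(n\rho)^2$, the exponential term can be dropped whenever $\zeta^2\ge1/d$. It also vanishes in the proportional limit of \cite{BLSM}, which proves the conjecture made there.

\begin{corollary}\label{cor:sc}
Let $\kappa=O(1)$ and $0<\alpha\le c$. The smallest $n$ for which $\cR^*\le\alpha^2$ is of order
\[
d+\frac{d\zeta^2}{\alpha^2}+\frac{d\zeta}{\rho\alpha}+\frac{\sqrt{d\ln(1/\alpha)}}\rho .
\]
\end{corollary}

\section{The interpolation threshold}\label{sec:thr}

Least squares has expected risk $\zeta^2d/(2(n-d-1))$, which is of order $\zeta^2\bg$. Extrapolating \eqref{eq:new}, one might expect privacy with $\rho=1$ to cost a constant factor at every $\gamma<1$. This is false: the power $\bg^2$ in Theorem \ref{thm:upper} cannot be lowered.

\begin{theorem}\label{thm:threshold}
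Let $\rho\in(0,1]$ and $\zeta\ge0$. The following hold even if $\Sigma\succeq I$ is fixed and known.
\begin{enumerate}
\item[(i)] If $d+\sqrt d\le n\le2d$, then $\cR^*\ge c\,e^{-C\rho\sqrt\ell}\min\{1,\zeta^2\bg^2/\rho^2\}$.
\item[(ii)] If $n\le d-\sqrt d$, then $\cR^*\ge c\,e^{-C\rho\sqrt\ell}$.
\end{enumerate}
\end{theorem}

Let $d/n\to\gamma\in[1/2,1)$ with $\rho$ fixed. The exponential term in Theorem \ref{thm:upper} vanishes, and the two bounds differ by a factor $C\kappa\ell e^{C\rho\sqrt\ell}=\kappa\,\bg^{o(1)}$. This is \eqref{eq:peak}. For $\zeta=0$, the private risk tends to $0$ at every $\gamma<1$, while it is at least $(\gamma-1)^{o(1)}$ as $\gamma\downarrow1$. In comparison, for $\Sigma=I$ the non-private minimum norm interpolator has risk at most $(1-1/\gamma)/2$.

The main step is the following statement, which does not involve regression.

\begin{proposition}[Private outputs are delocalized]\label{prop:deloc}
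For every $\beta\in(0,1)$ there is a constant $C_\beta$ with the following property. Let $\sqrt d\le k\le d$, $n\ge\max\{d/2,d-k\}$ and $\rho\in(0,1]$. Let $u\in\R^d$ be the output of a $\rho^2/2$-zCDP algorithm on i.i.d.\ inputs $x_1,\dots,x_n\sim\cN(0,I)$. Then, with probability at least $1-\beta$,
\[
u^\top\Big(H+\frac{k^2}dI\Big)^{-1}u\le\frac{C_\beta}k\exp\Big(C_\beta\,\rho\sqrt{\ln(d/k)}\Big)\|u\|^2 .
\]
\end{proposition}

For $n=d$, the left side is of order $\|u\|^2/k$ if $u$ is independent of the data. Without privacy, it can be $d/k$ times larger.

\paragraph{Proof ideas for Theorem \ref{thm:threshold}.}
We use privacy twice. Privacy of the labels gives a score attack at fixed $X$, which forces the error $u$ to be large along the bottom eigenvectors of $H$. Privacy of the inputs gives Proposition \ref{prop:deloc}, which forces a comparable error in the remaining directions.

For the proposition, let $\phi(\lambda)=u^\top(H+\lambda I)^{-1}u$. Its logarithmic slope can exceed $1/2$ in absolute value only if the samples have unusually small projections on a direction that depends on $\lambda$. The directions at well-separated scales are nearly orthogonal. Hence all $\ln(d/k)$ scales share one privacy budget, and the total excess slope is of order $\rho\sqrt{\ln(d/k)}$. See Appendix \ref{app:thr}.

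\section{Discussion and future directions}

For $n\ge2d$ and bounded condition number, the minimax risk is now known up to the constants in \eqref{eq:new}. Three questions remain open. First, we do not know whether a polynomial-time zCDP algorithm can learn from $n\ll d/\rho$ samples. Second, near the threshold our bounds leave a factor $\ell e^{C\rho\sqrt\ell}$, and we do not match the exponential term of Theorem \ref{thm:upper} when $n-d=o(d)$. Third, the upper bound is linear in $\kappa$, while the lower bounds do not depend on it.

\appendix

\section{Proofs for Section \ref{sec:alg}}\label{app:alg}

\subsection{Proof of Lemma \ref{lem:center}}

Suppose $w>0$. The function $\Phi(a)-\|a\|^2$ is a supremum of affine functions and is finite. Thus $f$ is well defined, and
\begin{equation}\label{eq:sc}
\Phi(a)\ge\Phi(f)+\|a-f\|^2\quad\text{for all }a .
\end{equation}
Projecting $a$ onto the closed convex hull of $S$ does not increase $\Phi$. Hence $f$ lies in that hull, and it is within distance $r$ of every point of $S$. Also, $\Phi\ge0$ because $\inf_S\bar F=0$.

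We have $\sup|\bar F-\bar F'|\le2$, so $|w-w'|\le2/K$. This proves \eqref{eq:sens} if one of the weights is zero. Assume both are positive, and put $\eta=4r^2/K$. Any point with $\bar F\le1$ lies in $S\cap S'$, so $\|f'-\theta\|\le2r$ for all $\theta\in S$. We claim that
\[
\|f'-\theta\|^2-\eta\bar F(\theta)\le\Phi'(f')+2\eta\quad\text{for all }\theta\in S .
\]
If $\bar F(\theta)\le K-2$, then $\theta\in S'$, and the claim follows from $\bar F\ge\bar F'-2$. Otherwise, the left side is at most $4r^2-\eta(K-2)=2\eta$, and the claim follows from $\Phi'\ge0$.

By the claim and \eqref{eq:sc}, $\Phi(f)+\|f-f'\|^2\le\Phi'(f')+2\eta$. Adding the same inequality with $F$ and $F'$ exchanged gives $\|f-f'\|\le\sqrt{2\eta}\le3R/K$. Finally, the left side of \eqref{eq:sens} is at most $M|w-w'|+L\|f-f'\|$. \qed

\subsection{Proof of Proposition \ref{prop:priv}}

Replacing a sample affects at most one block, and it changes the loss \eqref{eq:F} by at most $1$ everywhere.

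Write $\mathsf k_i(a,a')=\langle\Psi(a),\Psi(a')\rangle$ for a feature map $\Psi$. It has $\|\Psi\|=1$, and it is $1/(4R_i)$-Lipschitz because $2(1-e^{-x})\le2x$. By \eqref{eq:sens}, the statistic $N^{-1}\sum_jw_{ij}\Psi(f_{ij})$ has sensitivity at most $3/(NK)$. Project it onto the span of the features of the net points, add isotropic Gaussian noise with standard deviation $6/(\rho NK)$, and take inner products with those features. The result has the law of \eqref{eq:kde}. Hence each of the two localizations is $\rho^2/8$-zCDP.

Given $\theta_{s-1}$, apply \eqref{eq:sens} with $M=19R_0$ and $L=1$. The average in Step 3 has sensitivity at most $41R_0/(NK)$, so iteration $s$ is $2^{-(T-s)}\rho^2/8$-zCDP. These costs sum to at most $\rho^2/4$. Step 4 is post-processing. \qed

\section{Proofs for Section \ref{sec:rates}}

We use three known facts. For $t\ge1$, the Chernoff bound gives
\begin{equation}\label{eq:chi}
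\P(\chi^2_j>tj)+\P(\chi^2_j<j/t)\le(te^{1-t})^{j/2}+(e/t)^{j/2}\le(C/t)^{j/2}.
\end{equation}
Let $Z\in\R^{p\times d}$ be a standard Gaussian matrix with $q=p-d+1\ge1$. For a fixed unit vector $v$, the variable $v^\top(Z^\top Z)^{-1}v$ has the law of $1/\chi^2_q$. The smallest singular value of $Z$ satisfies
\begin{equation}\label{eq:smin}
\P(s_{\min}(Z)\le\epsilon)\le(e\sqrt p\,\epsilon/q)^q\quad\text{for all }\epsilon>0 .
\end{equation}
For $d\ge2$, this follows from \cite[Proposition A.3]{HMT}, which is based on \cite{CD}. For $d=1$, it follows from the lower tail bound in \eqref{eq:chi}.

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Call a block \emph{good} at level $(t,r)$ if $w=1$ and $\|f-\theta^*\|\le2r$. Note that $2r\le R=r\sqrt K$.

\begin{lemma}\label{lem:block}
Let $k,m,K$ be as in \eqref{eq:par}, with $K\ge4$. There is a numerical constant $C_1$ such that, if $t\ge C_1$, $r>0$ and $r\ge6t\zeta\sqrt{m/k}$, a block is good with probability at least $1-(C_1/t)^{k/4}$.
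\end{lemma}

\begin{proof}
In this proof, $(X,Y)$ denotes the block and $\hat\theta$ its least squares solution. Let $X_{-\mathcal I}$ be $X$ without the rows in $\mathcal I$. Consider the events
\[
\|Y-X\hat\theta\|^2\le tk\zeta^2,\qquad \|\hat\theta-\theta^*\|\le r,\qquad
\min_{|\mathcal I|=3K}s_{\min}(X_{-\mathcal I})\ge\frac k{\sqrt{tm}} .
\]
We have $\|Y-X\hat\theta\|^2\sim\zeta^2\chi^2_k$ and $\|\hat\theta-\theta^*\|^2\le\|\Sigma^{1/2}(\hat\theta-\theta^*)\|^2\sim\zeta^2\chi^2_d/\chi^2_{k+1}$. The second event holds if $\chi_d^2\le tm$ and $\chi^2_{k+1}\ge k/t$. By \eqref{eq:chi}, the first two events fail with probability at most $(C/t)^{k/2}$.

For the third, put $\ell_0=\ln(em/k)\ge1$. Since $3K\le k/(2\ell_0)$,
\[
\binom m{3K}\le\Big(\frac{em}{3K}\Big)^{3K}\le\exp\Big(\frac k{2\ell_0}\big(\ell_0+\ln(2\ell_0)\big)\Big)\le e^k .
\]
As $\Sigma\succeq I$, we may apply \eqref{eq:smin} to each $X_{-\mathcal I}$, with $q=k-3K+1\ge k/2$. For $t\ge4e^2$, the third event then fails with probability at most $e^k(2e/\sqrt t)^{k/2}$.

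Assume that all three events hold. Since $K\tau^2=k^2r^2/(36tm)\ge tk\zeta^2$, we get $F(\hat\theta)\le K$. In particular, $\inf F\le K$ and $\hat\theta\in S$. Take any $\theta$ with $\bar F(\theta)\le2K$, so that $F(\theta)\le3K$. At most $3K$ terms of $F(\theta)$ equal $1$; let $\mathcal I$ be a set of $3K$ indices containing them. The other squared residuals of $\theta$ sum to at most $3K\tau^2$. Therefore,
\[
\frac k{\sqrt{tm}}\|\theta-\hat\theta\|\le\|X_{-\mathcal I}(\theta-\hat\theta)\|\le(\sqrt3+1)\sqrt K\tau\le\frac{kr}{2\sqrt{tm}} .
\]
Thus $\{\bar F\le2K\}$ has diameter at most $r$, which gives $\Delta(F)\ge2K$ and $w=1$. Lemma \ref{lem:center} gives $\|f-\hat\theta\|\le r$, so the block is good.
\end{proof}

Fix $t_0=e^{32}C_1$. Both levels of Algorithm 1 meet the conditions of Lemma \ref{lem:block}. As $\cR(\theta^p)\le\kappa\|\theta^p-\theta^*\|^2/2\le2\kappa$, it remains to bound $\E\|\theta^p-\theta^*\|^2$ by a multiple of the second argument of the minimum.

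From \eqref{eq:par}, we have $m\le101d$, $Nk\ge(n-d)/3$ and $\ln(em/k)\le2\ell$. If $K\ge1$, then $NK\ge c(n-d)/\ell$. If $K=0$, then $n-d=k<12\ell$. In both cases,
\begin{equation}\label{eq:A}
\frac{\rho^2(n-d)^2}{d\,\ell^2}\le C(A+1).
\end{equation}
This settles the case $A<1$, and we now assume $A\ge1$.

\paragraph{Good events.}
Let $\mathcal G_i$ be the event that at least $3N/4$ blocks are good at level $i$. The blocks are independent, so $\P(\mathcal G_i^c)\le2^N(C_1/t_i)^{Nk/16}$. Hence
\[
\P(\mathcal G_0^c)\le e^{-Nk},\qquad \P(\mathcal G_1^c)\le e^{-(Nk)^2/64}\le e^{-A}.
\]
Let $\mathcal W$ be the event that every noise term in \eqref{eq:kde}, at both levels, is smaller than $1/8$ in absolute value. A given term violates this with probability at most $2e^{-(\rho NK)^2/4608}\le2e^{-20dA}$. Since $R_i\ge e^{-A}$, each net has at most $(3e^A)^d$ points. Thus $\P(\mathcal W^c)\le e^{-A}$.

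\paragraph{Localization.}
Work on $\mathcal G_i$. A net point within distance $R_i$ of $\theta^*$ has noiseless score at least $\frac34e^{-1/8}>0.66$. A point farther than $9R_i$ from $\theta^*$ has noiseless score at most $\frac14+e^{-2}<0.39$. The gap exceeds $1/4$, so
\begin{equation}\label{eq:loc}
\theta^*\in\B(a_i,9R_i)\quad\text{on }\mathcal G_i\cap\mathcal W .
\end{equation}

\paragraph{Descent.}
Let $\xi=N^{-1}\sum_jw_{0j}\clip_{19R_0}(f_{0j}-\theta^*)$. Flipping the sign of the label noise reflects the loss \eqref{eq:F} about $\theta^*$. This preserves the weight and, if the weight is positive, reflects the center. The summands of $\xi$ are therefore i.i.d.\ with mean zero, and Lemma \ref{lem:block} gives
\[
\E\|\xi\|^2\le\frac{4r_0^2+(19R_0)^2e^{-8k}}N\le\frac{CR_0^2}{NK}.
\]
Next, write
\[
\Gamma_j(\theta):=\theta+w_{0j}\clip_{19R_0}(f_{0j}-\theta)
=(1-w_{0j})\theta+w_{0j}\big[f_{0j}-(\mathrm{Id}-\clip_{19R_0})(f_{0j}-\theta)\big].
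\]
The identity minus a projection onto a convex set is $1$-Lipschitz, so every $\Gamma_j$ is $1$-Lipschitz. On $\mathcal G_0\cap\mathcal W$, \eqref{eq:loc} shows that $\Gamma_j$ is constant on $\B(a_0,9R_0)$ for each good block, since no clipping occurs. Thus $N^{-1}\sum_j\Gamma_j$ is $\frac14$-Lipschitz on this ball, and it maps $\theta^*$ to $\theta^*+\xi$. On this event,
\[
\|\theta_T-\theta^*\|\le9R_04^{-T}+\frac43\|\xi\|+\sum_{s=1}^T4^{-(T-s)}\sigma_s\|b_s\| .
\]
By Minkowski's inequality, the right side has second moment at most $CR_0^2\,(1/(NK)+1/A)$.

\paragraph{Conclusion.}
On $\mathcal G_1\cap\mathcal W$, the set in Step 4 contains $\theta^*$, so $\|\theta^p-\theta^*\|\le\min\{\|\theta_T-\theta^*\|,18R_1\}$. Elsewhere, the error is at most $2$. Since $R_1^2\,\P(\mathcal G_0^c)\le R_0^2e^{-Nk/2}\le CR_0^2/(NK)$, we obtain
\[
\E\|\theta^p-\theta^*\|^2\le CR_0^2\Big(\frac1{NK}+\frac1A\Big)+Ce^{-A}.
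\]
Substituting $R_0^2\le C\zeta^2mK/k+e^{-2A}$ bounds the right side by
\[
C\zeta^2\Big(\frac m{Nk}+\frac{md}{\rho^2(Nk)(NK)}\Big)+Ce^{-A}
\le C\zeta^2\Big(\bg+\frac{\ell\,\bg^2}{\rho^2}\Big)+Ce^{-A}.
\]
The theorem follows from \eqref{eq:A}. \qed

\subsection{Proofs on the minimax rates}\label{app:lower}

All the lower bounds use the following reductions.
\begin{enumerate}
\item[(R1)] \emph{We may take $\Sigma=I$.} Given an algorithm for $\Sigma\succeq I$ and isotropic data, run it on $(\Sigma^{1/2}x_i,y_i)$ and multiply the output by $\Sigma^{1/2}$. The risk is unchanged, and $\|\Sigma^{-1/2}\theta^*\|\le1$.
\item[(R2)] \emph{We may decrease $\zeta$,} because an algorithm can add independent noise to the labels.
\item[(R3)] \emph{We may use the prior $\pi_b=\cN(0,b^2I/d)$.} Write $u=\cM(X,Y)-\theta^*$, and suppose that $\P(\|u\|^2\ge\epsilon)\ge p$ under $\pi_b$ for every private $\cM$. If $b^2\le p/2$, then $\P(\|\theta^*\|>1)\le p/2$, and hence $\cR^*\ge p\epsilon/4$.
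\end{enumerate}
Any Gaussian vector $W$, centered or not, satisfies $\E\|W\|^4\le3(\E\|W\|^2)^2$. The Paley--Zygmund inequality then gives
\begin{equation}\label{eq:pz}
\P\big(\|W\|^2\ge\tfrac12\tr\mathrm{Cov}(W)\big)\ge1/12 .
\end{equation}

\begin{lemma}\label{lem:label}
Let $\Sigma=I$, $k=n-d\ge1$, $\zeta>0$ and $\rho^2\le\min\{1,2\gamma\}$. Let $\theta^*\sim\pi_b$ with $b=\zeta\bg/\rho$. For a numerical constant $c_0>0$, every $\rho^2/2$-zCDP algorithm satisfies
\[
\P\Big(u^\top\big(H+\tfrac{k^2}nI\big)^{-1}u\ge\frac{c_0b^2}k\Big)\ge c_0 .
\]
\end{lemma}

\begin{proof}
We have $\tr H^{-1}\ge d^2/\sum_j1/(H^{-1})_{jj}$, and the denominator has mean $d(k+1)\le2dk$. By Markov's inequality and \eqref{eq:smin}, with probability at least $0.8$,
\begin{equation}\label{eq:X}
\tr H^{-1}\ge\frac d{20k},\qquad H\succeq\frac{ck^2}nI .
\end{equation}
Condition on such an $X$. From now on, we only use privacy with respect to the labels. Put $\nu=b^2/d$, $|v|^2=v^\top H^{-1}v=\|XH^{-1}v\|^2$, and $E_0=\E|\theta^*|^2=\nu\tr H^{-1}$.

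Assume first that $\cM$ is bounded. Let $V=\zeta^2I+\nu XX^\top$ be the covariance of $Y$, and set
\[
s=V^{-1}Y,\qquad g=\tr\big(H+\tfrac{\zeta^2}\nu I\big)^{-1},\qquad \Pi=XH^{-1}X^\top .
\]
From $\E[ss^\top]=V^{-1}$ and $\E[\theta^*s^\top]=\nu X^\top V^{-1}$, we get
\[
\E[s^\top XH^{-1}\theta^*]=g,\qquad \E\|\Pi s\|^2=\frac g\nu,\qquad \E\|s\|^2=\frac k{\zeta^2}+\frac g\nu .
\]
Since $\E[sY^\top]=I$, the centered variable $s_i$ is independent of $(y_j)_{j\ne i}$. Let $\mu_i(Y)$ be the mean of $x_i^\top H^{-1}\cM(X,Y)$ over the randomness of $\cM$. Let $Y^i$ be $Y$ with $y_i$ replaced by $0$, so that $\E[s_i\mu_i(Y^i)]=0$. The $\chi^2$ bound and Cauchy--Schwarz give
\[
|\mu_i(Y)-\mu_i(Y^i)|^2\le2\rho^2\Var(x_i^\top H^{-1}\cM\mid Y)\le2\rho^2\,\E[(x_i^\top H^{-1}u)^2\mid Y],
\]
where the last step holds because $\cM$ and $\theta^*$ are independent given $Y$. Writing $\theta^*=\cM-u$ and using Cauchy--Schwarz again,
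\[
g=\sum_i\E\big[s_i(\mu_i(Y)-\mu_i(Y^i))\big]-\E[(\Pi s)^\top XH^{-1}u]
\le\Big(\sqrt{\frac{2\rho^2k}{\zeta^2}+\frac{2g}\nu}+\sqrt{\frac g\nu}\,\Big)\sqrt{\E|u|^2}.
\]
By \eqref{eq:X}, $\rho^2k/\zeta^2=d/(k\nu)\le20\tr H^{-1}/\nu$. Also, $\zeta^2/\nu=\rho^2k^2/d\le2k^2/n$, so that $c\tr H^{-1}\le g\le\tr H^{-1}$. We conclude that $\E|u|^2\ge c_1E_0$ for a numerical constant $c_1>0$.

For a general $\cM$, apply this bound to its projection $\tilde\cM$, in the norm $|\cdot|$, onto $\{|v|^2\le LE_0\}$, with $L=48/c_1$. If $\theta^*$ lies in this set, then $|\tilde\cM-\theta^*|^2\le\min\{|u|^2,4LE_0\}$. Otherwise, $|\tilde\cM-\theta^*|^2\le4|\theta^*|^4/(LE_0)$. Since $\E|\theta^*|^4\le3E_0^2$,
\[
c_1E_0\le\frac{c_1E_0}2+4LE_0\,\P\Big(|u|^2\ge\frac{c_1E_0}2\Big)+\frac{12E_0}L .
\]
Thus $|u|^2\ge c_1E_0/2$ with probability at least $c_1/(16L)$. Finally, \eqref{eq:X} gives $E_0\ge b^2/(20k)$ and $H^{-1}\preceq C(H+\frac{k^2}nI)^{-1}$.
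\end{proof}

\paragraph{Proof of Theorem \ref{thm:lower}.}
It suffices to treat the two terms of the sum separately. For the first, we may assume $\zeta>0$.

If $\rho^2\le\gamma$, use (R2) to replace $\zeta$ by $\min\{\zeta,c\rho/\bg\}$, and apply Lemma \ref{lem:label}. Since $k^2/n\ge k/2$, it gives $\P(\|u\|^2\ge c_0b^2/2)\ge c_0$. By (R3), $\cR^*\ge c\min\{1,\zeta^2\gamma^2/\rho^2\}$.

If $\rho^2>\gamma$, replace $\zeta$ by $\min\{\zeta,c/\sqrt\gamma\}$ and take $b^2=\zeta^2\gamma$. The posterior of $\theta^*$ is Gaussian with covariance $\zeta^2(H+nI)^{-1}$. Its trace is at least $\zeta^2d^2/(\tr H+nd)$, which is at least $b^2/3$ with probability at least $1/2$. By \eqref{eq:pz} and (R3), $\cR^*\ge c\min\{1,\zeta^2\gamma\}$.

For the exponential term, let $\theta^*$ be uniform on the unit ball. Let $P$ be the law of $(\theta^*,\cM(X,Y))$, and let $Q$ be the law of $(\theta^*,\cM(D_0))$ for a fixed dataset $D_0$. Group privacy and convexity give $\mathrm{KL}(P\|Q)\le n^2\rho^2/2$. The event $\mathcal E=\{\|\cM-\theta^*\|\le\epsilon\}$ has $Q(\mathcal E)\le\epsilon^d$. By data processing,
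\[
P(\mathcal E)\,d\ln(1/\epsilon)\le n^2\rho^2/2+\ln2 .
\]
For $\epsilon=\frac14e^{-n^2\rho^2/d}$, this gives $P(\mathcal E)\le1/2$, and so $\cR^*\ge\epsilon^2/4$. \qed

\paragraph{Proof of Corollary \ref{cor:sc}.}
Sufficiency follows from Theorem \ref{thm:upper}. Conversely, suppose that $\cR^*\le\alpha^2$ with $\alpha$ small. If $d\ge4$, Theorem \ref{thm:threshold}(ii) gives $n>d/2$. In all cases, $8n\ge2d$. An algorithm may ignore samples, so the risk with $8n$ samples is also at most $\alpha^2$. Theorem \ref{thm:lower} then gives the other three terms. \qed

\section{Proofs for Section \ref{sec:thr}}\label{app:thr}

\subsection{Proof of Proposition \ref{prop:deloc}}

By post-processing, we may assume $\|u\|=1$. We may assume $n\le d$: otherwise, condition on the rows after the first $d$ and remove them from $H$, which can only increase the left side. The left side is always at most $d/k^2\le\sqrt d/k$, so we may also assume that $d$ exceeds any constant depending on $\beta$.

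Let $\lambda_1=k^2/d\in[1,d]$. All integrals below are over $\lambda\in[\lambda_1,d]$ with respect to $\mathrm d\lambda/\lambda$, a measure of total mass $\Lambda=2\ln(d/k)\le\ln d$. Suppressing the argument $\lambda$, define
\[
G=(H+\lambda I)^{-1},\qquad \phi=u^\top Gu,\qquad v=\sqrt{\lambda/\phi}\;Gu,\qquad
p=\|v\|^2=-\frac{\mathrm d\ln\phi}{\mathrm d\ln\lambda}\in(0,1].
\]
Define $G_i,\phi_i,v_i,p_i$ in the same way, with the same $u$ but with $H-x_ix_i^\top$ in place of $H$. Put $q_i=x_i^\top G_ix_i$ and $g_i=x_i^\top v_i$. We have $\phi(\lambda_1)=\phi(d)\exp(\int p)$, $\phi(d)\le1/d$ and $e^{\Lambda/2}=d/k$. It therefore suffices to show that, with probability at least $1-\beta$,
\begin{equation}\label{eq:goal}
\int p\le\frac\Lambda2+C_\beta\big(1+\rho\sqrt\Lambda\big).
\end{equation}

\paragraph{Step 1: consequences of privacy.}
Let $P$ be the law of $(X,u)$. Let $Q_i$ be its law when the algorithm receives $0$ in place of $x_i$. Under $Q_i$, the vector $x_i$ is standard Gaussian and independent of $(X_{-i},u)$. Privacy gives $\mathrm{KL}(P\|Q_i)\le\rho^2/2$ and $\E_{Q_i}(\mathrm dP/\mathrm dQ_i)^2\le e$. The vector $v_i$ is a function of $(X_{-i},u)$ with norm at most $1$, so Cauchy--Schwarz yields
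\begin{equation}\label{eq:g4}
\E g_i^4\le(e\,\E_{Q_i}g_i^8)^{1/2}\le C .
\end{equation}
Let $B_i\succeq0$ be a bounded matrix-valued function of $(X_{-i},u)$. Then $\det(I+B_i)^{1/2}e^{-x_i^\top B_ix_i/2}$ has mean $1$ under $Q_i$. The Donsker--Varadhan inequality gives
\begin{equation}\label{eq:dv}
\E\big[\ln\det(I+B_i)-x_i^\top B_ix_i\big]\le\rho^2 .
\end{equation}

\paragraph{Step 2: the size of $q_i$.}
Let $\bar q=\E q_i=\E\tr G_i$. The gradient of $\tr G_i$ in $X_{-i}$ has squared norm at most $4\tr G_i^3$. By the Gaussian Poincar\'e inequality and $\lambda\ge1$,
\[
\Var(q_i)=2\,\E\tr G_i^2+\Var(\tr G_i)\le6\bar q/\lambda .
\]
Consequently,
\[
\E\frac1{1+q_i}=\frac1{1+\bar q}+\E\frac{(q_i-\bar q)^2}{(1+\bar q)^2(1+q_i)}\le\frac{1+6/\lambda}{1+\bar q}.
\]
The Sherman--Morrison formula gives $\lambda\tr G=d-n+\sum_i(1+q_i)^{-1}$ and $\tr G_i\le\tr G+1/\lambda$. Hence $\lambda\bar q\le2k+d(1+6/\lambda)/\bar q$, which implies
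\[
\bar q\le\frac{2k}\lambda+\sqrt{\frac d\lambda}\Big(1+\frac3\lambda\Big)\le\sqrt{\frac d\lambda}\Big(1+5\sqrt{\frac{\lambda_1}\lambda}\Big)\le6\sqrt d .
\]
Moreover, $d/n\le1+2k/d\le1+2\sqrt{\lambda/d}$. Thus, for a numerical constant $C_0$,
\begin{equation}\label{eq:theta}
\frac{\lambda(1+\bar q)^2}n\le\vartheta:=1+C_0\Big(\sqrt{\frac{\lambda_1}\lambda}+\sqrt{\frac\lambda d}\Big),\qquad
\vartheta\le C,\qquad \int(\vartheta-1)\le C .
\end{equation}
The variable $a_i=(1+q_i)\sqrt{\lambda/(n\vartheta)}$ has mean at most $1$. Therefore,
\begin{equation}\label{eq:a}
\E(a_i-1)_+^2\le\Var(a_i)\le6\bar q/n\le Cd^{-1/2}.
\end{equation}

\paragraph{Step 3: leaving one sample out.}
Put $e_i=g_i^2/(\lambda(1+q_i))$. By Sherman--Morrison,
\[
\phi=(1-e_i)\phi_i,\qquad \sqrt{1-e_i}\;v=v_i-\frac{g_i\,G_ix_i}{1+q_i},\qquad x_i^\top Gu=\frac{x_i^\top G_iu}{1+q_i}.
\]
In particular, $e_i<1$. As $\|G_ix_i\|^2\le q_i/\lambda$, we get $\|v-v_i\|\le2\sqrt{e_i}$ and $|p-p_i|\le4\sqrt{e_i}$. From $G-\lambda G^2=GHG$ and $\phi\le\phi_i$, we also get
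\begin{equation}\label{eq:id}
1-p=\frac1\phi\sum_i(x_i^\top Gu)^2\ge\sum_i\frac{g_i^2}{\lambda(1+q_i)^2}=\sum_i\frac{e_i}{1+q_i}.
\end{equation}
Let $J$ be uniform on $\{1,\dots,n\}$ and independent of everything else. By Cauchy--Schwarz and \eqref{eq:id},
\begin{equation}\label{eq:pp}
\E|p-p_J|^2\le\E|p-p_J|\le4\Big(\E\frac{e_J}{1+q_J}\Big)^{1/2}(1+\bar q)^{1/2}\le4\sqrt{\frac{1+\bar q}n}\le Cd^{-1/4}.
\end{equation}
For every $a>0$, we have $1\le a^{-2}+2(a-1)_+$. Applying this to $a_i$ and using \eqref{eq:id},
\begin{equation}\label{eq:avg}
\frac1n\sum_ig_i^2\le\vartheta(1-p)+\frac2n\sum_ig_i^2(a_i-1)_+ .
\end{equation}
By \eqref{eq:g4} and \eqref{eq:a}, the last term has mean at most $Cd^{-1/4}$.

\paragraph{Step 4: testing all scales together.}
Consider a rule that maps each continuous path $\pi:[\lambda_1,d]\to[0,1]$ to a function $\omega[\pi]:[\lambda_1,d]\to[0,L]$, such that, pointwise,
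\[
|\omega[\pi]-\omega[\pi']|\le L\Big(|\pi-\pi'|+\int|\pi-\pi'|\Big).
\]
The matrix $B_i=\int\omega[p_i]\,v_iv_i^\top$ depends only on $(X_{-i},u)$, and $x_i^\top B_ix_i=\int\omega[p_i]g_i^2$. Let $\epsilon_d=d^{-1/8}\ln^2d$. Then
\begin{align*}
\E\int\omega[p_J]g_J^2&\le\E\int\omega[p]g_J^2+CL\epsilon_d\\
&\le\E\int\omega[p]\,\vartheta(1-p)+CL\epsilon_d\\
&\le\E\int\omega[p_J]\,\vartheta(1-p_J)+CL\epsilon_d .
\end{align*}
For the first and third lines, \eqref{eq:pp} and Minkowski's inequality bound the $L^2(\P)$ norm of $\omega[p]-\omega[p_J]$ at each $\lambda$ by $CL(1+\Lambda)d^{-1/8}$. We combine this with \eqref{eq:g4} and \eqref{eq:pp}, respectively. The second line follows from \eqref{eq:avg}, because $\omega[p]$ does not depend on $J$. Averaging \eqref{eq:dv} over $i$, we arrive at
\begin{equation}\label{eq:key}
\E\Big[\ln\det(I+B_J)-\int\omega[p_J]\,\vartheta(1-p_J)\Big]\le\rho^2+CL\epsilon_d .
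\end{equation}
We apply \eqref{eq:key} to two rules.

\emph{First rule.} Take $\omega[\pi]=\frac12(1-\pi)(\pi-\vartheta(1-\pi))_+$, for which $L\le C$. Write $h=\frac12(p_J-\vartheta(1-p_J))_+$ and $U=\int h^2(1-p_J)$. Then
\[
\tr B_J-\int\omega[p_J]\,\vartheta(1-p_J)=\int h(1-p_J)\big(p_J-\vartheta(1-p_J)\big)=2U .
\]
The function $s(\lambda)=\ln(\lambda\phi_J(\lambda))$ is nondecreasing, with $\mathrm ds=(1-p_J)\,\mathrm d\lambda/\lambda$. For $\lambda\le\lambda'$, we have $0\le u^\top G_J(\lambda)G_J(\lambda')u\le\phi_J(\lambda)/\lambda'$. Hence
\[
\langle v_J(\lambda),v_J(\lambda')\rangle^2\le\frac{\lambda\phi_J(\lambda)}{\lambda'\phi_J(\lambda')}=e^{-|s(\lambda)-s(\lambda')|}.
\]
Using $2h(\lambda)h(\lambda')\le h(\lambda)^2+h(\lambda')^2$, we obtain
\[
\|B_J\|_F^2\le\iint h(\lambda)h(\lambda')\,e^{-|s(\lambda)-s(\lambda')|}\,\mathrm ds(\lambda)\,\mathrm ds(\lambda')\le2U .
\]
Since $\ln\det(I+B_J)\ge\tr B_J-\frac12\|B_J\|_F^2$, \eqref{eq:key} yields
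\begin{equation}\label{eq:U}
\E U\le\rho^2+C\epsilon_d .
\end{equation}

\emph{Second rule.} The bound \eqref{eq:U} says little where $p_J$ is close to $1$, so we treat those scales separately. Fix $\delta\in(0,1/4)$. Let $\varphi$ be $0$ on $[0,1-2\delta]$, $1$ on $[1-\delta,1]$, and linear in between. Take
\[
\omega[\pi]=\frac{\varphi(\pi)}{\delta\,(1+\int\varphi(\pi))},\qquad L=\delta^{-2},
\]
and write $Z=\int\varphi(p_J)$. Wherever $\omega[p_J]>0$, we have $1-p_J\le2\delta$, so $\int\omega[p_J]\,\vartheta(1-p_J)\le C$. If $Z\ge1$, then $\tr B_J\ge1/(4\delta)$. As $\det(I+B_J)\ge1+\tr B_J$, \eqref{eq:key} gives
\[
\P(Z\ge1)\,\ln\frac1{4\delta}\le C+C\delta^{-2}\epsilon_d .
\]
Choose $\delta$ small and then $d$ large, both depending only on $\beta$, so that $\P(Z\ge1)\le\beta/3$.

\paragraph{Step 5: conclusion.}
By Markov's inequality, \eqref{eq:pp} and \eqref{eq:U}, with probability at least $1-\beta$ we have
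\[
Z<1,\qquad U\le\frac3\beta(\rho^2+C\epsilon_d),\qquad \int|p-p_J|\le\frac C\beta .
\]
On this event, the set $\{p_J\ge1-\delta\}$ has measure less than $1$. Since $h\le1/2$ and $\Lambda\epsilon_d\le C$, Cauchy--Schwarz gives
\[
\int h\le\frac12+\sqrt{\Lambda U/\delta}\le C_\beta\big(1+\rho\sqrt\Lambda\big).
\]
The definition of $h$ implies $p_J\le\frac12+h+\frac12(\vartheta-1)$. Integrating this and using \eqref{eq:theta} proves \eqref{eq:goal}. \qed

\subsection{Proof of Theorem \ref{thm:threshold}}

By (R1), take $\Sigma=I$. Let $k=|n-d|$, so that $\ln(d/k)\le\ell$, and let $\theta^*\sim\pi_b$. Given $(\theta^*,z)$, the error $u=\cM(X,X\theta^*+z)-\theta^*$ is a $\rho^2/2$-zCDP function of $x_1,\dots,x_n$. Hence Proposition \ref{prop:deloc} applies to it whenever $n\ge d/2$.

\emph{(i)} We may assume $\zeta>0$. By (R2), replace $\zeta$ by $\min\{\zeta,c\rho/\bg\}$, and take $b=\zeta\bg/\rho$. Since $\rho^2\le1\le2\gamma$, Lemma \ref{lem:label} applies. Combine it with Proposition \ref{prop:deloc} for $\beta=c_0/2$. With probability at least $c_0/2$,
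\[
\frac{c_0b^2}k\le u^\top\big(H+\tfrac{k^2}nI\big)^{-1}u\le2\,u^\top\big(H+\tfrac{k^2}dI\big)^{-1}u\le\frac Ck\,e^{C\rho\sqrt\ell}\,\|u\|^2 .
\]
The claim follows from (R3).

\emph{(ii)} Take $b^2=1/48$. Let $\Pi_0$ be the projection onto the $k$-dimensional kernel of $X$. Given the data and the output, $\Pi_0\theta^*\sim\cN(0,b^2\Pi_0/d)$. By \eqref{eq:pz}, $\|\Pi_0u\|^2\ge b^2k/(2d)$ with probability at least $1/12$. If $k>d/2$, the claim already follows from (R3). Otherwise, apply Proposition \ref{prop:deloc} with $\beta=1/24$. With probability at least $1/24$,
\[
\frac{b^2}{2k}\le\frac d{k^2}\|\Pi_0u\|^2\le u^\top\big(H+\tfrac{k^2}dI\big)^{-1}u\le\frac Ck\,e^{C\rho\sqrt\ell}\,\|u\|^2 ,
\]
and (R3) completes the proof. \qed

\end{document}
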